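# The Optimal Tail Exponent of the Age of Information in GI/GI/1 Queues, and the Price of a Finite Buffer

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of the Age of Information (AoI) is known for many bufferless and single-buffer queues. This paper asks how light its tail can be made by any queueing policy. Arrivals are renewal, service requirements are i.i.d. and hidden from the scheduler, and a packet cannot be resubmitted with a new requirement. For every interarrival law with finite mean and every service law, we find the largest exponential decay rate of the age violation probability over all causal policies. It is given by a one-dimensional minimization, and one policy built from the service law alone attains it.

We then determine what a finite buffer loses. Suppose that the optimal rate is below the tail rate of the interarrival times, and that these times can be arbitrarily short and arbitrarily long. Then either bufferless policies approach the optimum, or every finite capacity falls strictly short of it. Under smoothness and nondegeneracy conditions, capacity $b$ loses $(\Gamma+o(1))/b^2$, with an explicit constant $\Gamma$. For Poisson arrivals and decreasing failure rate service, we also obtain the transform of the minimum violation probability at a fixed inspection time.

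## 1 Introduction

A source emits time-stamped packets, a single server processes them, and a monitor keeps the freshest packet delivered so far. The first packet arrives at time $0$. Interarrival times are i.i.d. copies of $\Lambda>0$, with mean $1/\lambda<\infty$. Service requirements are i.i.d. copies of $\Theta\in(0,\infty)$, independent of the arrivals, and the load is $\rho=\lambda E[\Theta]$. Each packet has one requirement, which the server learns only by completing it. The AoI $\Delta(t)$ is $t$ minus the largest time stamp held by the monitor, with $\Delta(0)=0$ [2].

A *causal policy* $\mathcal P$ may store, reorder, preempt, resume and discard packets. It may also share the server, idle and randomize. It has *capacity* $b$ if it never holds more than $b$ packets, so $b=1$ is the bufferless case and $b=2$ is the single-buffer case. Its age violation probability and tail exponent are

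$$
G_{\mathcal P}(x)=\limsup_{t\to\infty}\frac1t\int_0^t \Pr\{\Delta(u)>x\}\,du,\qquad
\gamma(\mathcal P)=\liminf_{x\to\infty}\frac{-\log G_{\mathcal P}(x)}{x}.
$$

We write $\gamma_b$ for the supremum of $\gamma(\mathcal P)$ over causal policies of capacity $b$.

Most work on AoI distributions fixes the policy. Small-buffer queues are treated in [3], general transform formulas are given in [4], and violation bounds in [5]. Akar, Doğan and Atay [1] compute the AoI and peak AoI distributions of the $PH/PH/1/1$ queue with probabilistic preemption and the $M/PH/1/2$ queue with probabilistic replacement. They motivate this by the importance of tails, and they chart which of four small-buffer queues has the least mean age. Their study prompts two questions. What is the best possible tail, and is a small buffer enough to obtain it?

The available answers are partial. Bedewy, Sun and Shroff [6] prove that preemptive last-generated-first-served scheduling is stochastically optimal for exponential service. They also obtain mean-age near-optimality for new-better-than-used (NBU) service. The comparisons in [7] support the view that small buffers suffice. For a source that generates packets at will, [8] minimizes the mean peak age. Preemption based on elapsed service is analyzed in [9], [10].

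Closest to our question, Li, İnce and Uysal [11] give optimality equations and an algorithm for the mean, value at risk and conditional value at risk of the age. Their server is bufferless, and their arrivals are Poisson or generated at will. An optimal age exponent is found in [12] for scheduling over slotted erasure channels. To our knowledge, the optimal exponent for general renewal arrivals, general service and unrestricted buffering has not been determined.

Let $H(s)=-\log\Pr\{\Theta>s\}$ and $\kappa(\theta)=\log E[e^{\theta\Lambda}]$. Let $\alpha=\sup\{\theta\ge0:\kappa(\theta)<\infty\}$ be the tail rate of $\Lambda$. For $\eta\ge0$, put

$$
\psi(\eta)=\sup\{\theta\ge 0:\kappa(\theta)\le\eta\},\qquad
\chi(\eta)=\sup_{s>0}\frac{H(s)-\eta}{s},
$$

and define

$$
\boxed{\ \gamma^*=\min\Big\{\alpha,\ \inf_{\eta\ge0}\big[\psi(\eta)+\chi(\eta)\big]\Big\}.\ }\tag{1}
$$

The function $\psi$ depends only on the arrivals and $\chi$ only on the service. The variable $\eta$ acts as the price of one packet. For Poisson arrivals, $\alpha=\lambda$ and $\psi(\eta)=\lambda(1-e^{-\eta})$.

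The contributions are as follows.

- **The optimal exponent is $\gamma^*$** (Theorem 1). No further assumption on either law is needed, and the optimal policy does not use the interarrival law.
- **Decreasing failure rate service has a parameter-free solution** (Theorem 2). Least attained service, with the queue emptied at each delivery, attains $\gamma^*$. With Poisson arrivals, a Spitzer-type identity gives the minimum of $\Pr\{\Delta(t)>x\}$ for every $t>x$.
- **A dichotomy for buffers** (Theorem 3). Suppose $\gamma^*<\alpha$ and $\Lambda$ takes arbitrarily small and arbitrarily large values. Then either $\gamma_1=\gamma^*$, or $\gamma_b<\gamma^*$ for all $b$. An explicit condition on $H$ decides which. Every non-exponential hyperexponential service law falls in the second case.
- **The exact price of a large buffer** (Theorem 4). Under conditions (A1)–(A3) of Section 3.4, $b^2(\gamma^*-\gamma_b)$ converges to an explicit positive constant.
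- **The loss can be large** (Theorem 5). For each fixed $b$, two-phase hyperexponential inputs can make every capacity-$b$ policy worse than optimal by an arbitrary factor, in both exponent and mean age.

Several ingredients have precedents. The ratio $H(s)/s$ governs tails under periodic restart [13], and $\psi$ is the usual exponent of a counting process [14]. Optimality properties of least attained service under decreasing failure rates go back to [15]. Inverse-square buffer laws appear in the power–delay tradeoff of [16]. The test function for Theorem 4 comes from the logarithmic transformation of risk-sensitive control [17]. Theorem 2 uses a theorem of [18] on concave majorants.

Section 2 develops the tools, and Section 3 proves Theorems 1–4. Section 4 gives examples and Theorem 5, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $E[X;B]=E[X\mathbf 1_B]$ and $x^+=\max(x,0)$. The function $H$ takes values in $[0,\infty]$ and has $H(0)=0$. It is nondecreasing and right-continuous, hence upper semicontinuous. Set

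$$\nu=\limsup_{s\to\infty}H(s)/s .$$

The function $\chi$ is nonincreasing, lower semicontinuous and at least $\nu$. The function $\psi$ is continuous and nondecreasing, with $\psi(0)=0$ and $\psi(\infty)=\alpha$. We have $\psi(\kappa(\theta))=\theta$ for $0\le\theta<\alpha$, and $\kappa(\psi(\eta))=\eta$ whenever $\psi(\eta)<\alpha$.

**Lemma 1.**

(a) *If $0<\theta<\gamma^*$, then for every $c\ge0$ there is an $s>0$ with*
$$H(s)-cs>\kappa(\theta-c).\tag{2}$$

(b) *If $\gamma^*<\alpha$, the infimum in (1) is attained. The conclusion of (a) then holds with $\theta=\gamma^*$, unless $c=\chi(\eta)$ for some minimizer $\eta$.*

*Proof.* Attainment follows from lower semicontinuity and $\psi(\infty)=\alpha>\gamma^*$.

If $c>\theta$, the right side of (2) is negative, so any small $s$ works. If $c\le\theta$, put $\eta=\kappa(\theta-c)$. Then
$$\chi(\eta)\ge\gamma^*-\psi(\eta)=\gamma^*-\theta+c\ge c.$$
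The equality $\chi(\eta)=c$ would force $\theta=\gamma^*$ and make $\eta$ a minimizer. In every other case $\chi(\eta)>c$, which gives (2). ∎

### 2.2 Causal Policies and the Stalled Run

The attained service of a packet is continuous and nondecreasing in time. It grows only while the packet is held, and the total over all packets grows at rate at most one. A packet is delivered when its attained service reaches its requirement. A departure that coincides with an arrival is processed first. Capacity is counted after the decisions at an instant have been made.

Causality means that decisions up to time $t$ depend only on the arrivals and deliveries up to $t$, and on an independent random seed. In particular, it implies:

**(C)** The evolution on $[0,t]$ is unchanged if the requirements of packets undelivered at $t$ are replaced by any values, including $\infty$, that exceed their attained services at $t$.

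Fix $u\ge0$. Call the packets arriving in $[u,\infty)$ *new* and the others *old*. The *stalled run* uses the same policy, arrivals, seed and old requirements, but gives every new packet an infinite requirement.

Number the new packets $0,1,\dots$ and measure time from the arrival of packet $0$. Packet $n$ then arrives at $T_n=\Lambda_1+\dots+\Lambda_n$. The $\Lambda_i$ are i.i.d. and independent of the earlier arrivals, the old requirements and the seed. Let $S_i(t)$ be the attained service of new packet $i$ in the stalled run, and define

$$A(t)=\sum_i H(S_i(t)).$$

**Lemma 2.** *Given all arrival times, the old requirements and the seed, the probability that no new packet is delivered by time $t$ is $e^{-A(t)}$.*

*Proof.* Suppose $\Theta_i>S_i(t)$ for all new $i$. By (C), the real run agrees with the stalled run up to $t$, so no new packet is delivered. Conversely, suppose the real run delivers no new packet by $t$. Then (C) again shows that the two runs agree, so $\Theta_i>S_i(t)$ for all new $i$. The conditioning determines the numbers $S_i(t)$ and leaves the new requirements i.i.d. ∎

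**Lemma 3.** *Let $\theta>0$. Suppose there are $K,C>0$, $z>1$ and $n_0$, none depending on $u$, such that*
$$E\big[e^{\theta T_n-A(T_n)};\,T_n\le Kn\big]\ge Cz^n\qquad(n\ge n_0).$$
*Then $\gamma(\mathcal P)\le\theta$.*

*Proof.* Let $D_u$ be the time from $u$ to the first delivery of a new packet. For $u>0$ we have $\{D_u>x\}=\{\Delta(u+x)>x\}$, a forward description of age also used in [19]. By Lemma 2,
$$
1+\theta\int_0^{Kn}e^{\theta x}\Pr\{\Delta(u+x)>x\}\,dx
=E\big[e^{\theta\min(D_u,Kn)}\big]\ge Cz^n .
$$
Average over $u$ and apply the reverse Fatou lemma on $[0,Kn]$. This gives
$$1+\theta\int_0^{Kn}e^{\theta x}G_{\mathcal P}(x)\,dx\ge Cz^n.$$
Hence $\int_0^\infty e^{\theta x}G_{\mathcal P}(x)\,dx=\infty$, which excludes $\gamma(\mathcal P)>\theta$. ∎

### 2.3 Resetting Policies

A policy is *resetting* if it discards all packets at each delivery and starts afresh at the next arrival. The times $Y_1,Y_2,\dots$ between fresh starts are i.i.d.

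**Lemma 4.** *Let $\mathcal P$ be resetting and $0<\theta<\alpha$. If $E[e^{\theta Y_1}]<\infty$, then $\gamma(\mathcal P)\ge\theta$. This moment is finite if the stalled run with $u=0$ satisfies*
$$\sum_{n\ge0} E\big[e^{\theta T_n-A(T_n)}\big]<\infty.\tag{3}$$

*Proof.* During cycle $i+1$, the age is at most $Y_i+Y_{i+1}$. The strong law and bounded convergence give
$$G_{\mathcal P}(x)\le E[Y_2;\,Y_1+Y_2>x]/E[Y_1].$$
This is $O(e^{-\theta'x})$ for every $\theta'<\theta$.

For the second claim, write $Y_1=T_N$, where $N$ is the first $n$ such that a delivery has occurred by $T_n$. Given the arrivals, $N>n$ has probability $e^{-A(T_n)}$, and $A(T_n)$ does not depend on $\Lambda_{n+1}$. Thus (3) implies $N<\infty$ almost surely, and
$$
E[e^{\theta Y_1}]\le\sum_{n\ge0}E[e^{\theta T_{n+1}};N>n]
=e^{\kappa(\theta)}\sum_{n\ge0}E[e^{\theta T_n-A(T_n)}]<\infty.\qquad∎
$$

## 3 Tail-Optimal Queueing Models for the AoI Process

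### 3.1 Queues with an Unlimited Buffer

The following construction is patient with a packet when few others are waiting and impatient when many are.

Choose an interval $\mathcal I=[s_-,s_+]\subset(0,\infty)$ and a finite, nondecreasing, right-continuous function $\underline H$ with $0\le\underline H\le H$. Choose a convex $C^1$ function $U$ that vanishes on $(-\infty,0]$ and is linear on $[L,\infty)$. Starting from $w_0=0$, define

$$
s_{j+1}\in\arg\max_{s\in\mathcal I}\{\underline H(s)-U'(w_j)s\},\qquad w_{j+1}=w_j+s_{j+1}.\tag{4}
$$

Let $J$ be the first index with $w_J\ge L$. The associated *stack policy* is resetting, has capacity $J+1$, and follows three rules.

1. An arrival that finds $j<J$ packets waiting goes on top of the stack with timeout $s_{j+1}$.
2. An arrival that finds $J$ packets waiting is dropped. We assign it timeout $0$.
3. Whenever the server is free, it takes the top packet and serves it until it is delivered or has used up its timeout.

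Consider the stalled run with $u=0$, and let $W$ be the total unused timeout of the packets held. If $j$ packets are waiting, their timeouts are $s_1,\dots,s_j$, so $w_j\le W\le w_j+s_+$. Let $\tau$ be the timeout assigned to an arrival in this state, and put

$$
M(j,W)=E\big[\exp\{\theta\Lambda-\underline H(\tau)+U(W+\tau-\Lambda)-U(W)\}\big].
$$

**Lemma 5.** *If $M(j,W)\le z$ for all $0\le j\le J$ and $W\in[w_j,w_j+s_+]$, then*
$$E\big[e^{\theta T_n-A(T_n)}\big]\le e^{(J+1)\underline H(s_+)}z^n.$$

*Proof.* Let $W_n$ be the value seen by packet $n$, and let $\tau_n$ be its timeout. Then $W_0=0$ and $W_{n+1}=(W_n+\tau_n-\Lambda_{n+1})^+$. Since $U(w^+)=U(w)$, successive conditioning gives
$$E\Big[\exp\Big\{\theta T_n-\sum_{i<n}\underline H(\tau_i)+U(W_n)\Big\}\Big]\le z^n.$$
By time $T_n$, all but at most $J+1$ of the first $n$ packets have used up their timeouts. Therefore
$$A(T_n)\ge\sum_{i<n}\underline H(\tau_i)-(J+1)\underline H(s_+).$$
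The claim follows because $U\ge0$. ∎

Let $\mathcal P_k$ be the stack policy with

$$\mathcal I=[1/k,k],\qquad \underline H=\min(H,k),\qquad U'(w)=\min(w^+/k^3,\,k).$$

Here $L=k^4$ and $J\le k^5$.

Define a resetting policy $\mathcal P^*$ that runs through stages $k=1,2,\dots$ in each cycle. Stage $k$ handles $k^7$ consecutive arrivals. At its first arrival, all older packets are discarded and $\mathcal P_k$ is started. This policy depends only on $H$ and never resumes an interrupted packet.

**Theorem 1.** *For every pair of interarrival and service laws as in Section 1:*

(a) *every causal policy satisfies $\gamma(\mathcal P)\le\gamma^*$;*

(b) *$\gamma_b\uparrow\gamma^*$ as $b\to\infty$;*

(c) *$\gamma(\mathcal P^*)=\gamma^*$.*

*Proof.* (a) The age is at least the time since the last arrival. Hence $G_{\mathcal P}(x)\ge\lambda E[(\Lambda-x)^+]$, which gives $\gamma(\mathcal P)\le\alpha$.

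Now take $\eta$ with $c=\chi(\eta)<\infty$. Since $H(s)\le\eta+cs$ and $c\ge0$, we have $A(T_n)\le n\eta+cT_n$. If $\theta>\psi(\eta)+c$, monotone convergence gives a $K$ with
$$z:=E[e^{(\theta-c)\Lambda-\eta};\Lambda\le K]>1.$$
Restricting to the event $\Lambda_1,\dots,\Lambda_n\le K$ verifies the hypothesis of Lemma 3. Thus $\gamma(\mathcal P)\le\psi(\eta)+\chi(\eta)$.

(b) We may assume $\gamma^*>0$. Fix $0<\theta<\gamma^*$, and let
$$h_k(c)=\max_{1/k\le s\le k}\{\min(H(s),k)-cs\}.$$
Consider a state of $\mathcal P_k$ with $j<J$, and put $c=U'(W)$. Since $0\le c-U'(w_j)\le k^{-2}$, rule (4) gives
$$\underline H(\tau)-c\tau\ge h_k(c)-1/k.$$
If $\Lambda\le k$, Taylor's formula gives $U(W+\tau-\Lambda)-U(W)\le c(\tau-\Lambda)+1/k$. If $\Lambda>k$, this increment of $U$ is nonpositive. Consequently,

$$
M(j,W)\le e^{\kappa(\theta-c)-h_k(c)+2/k}+E[e^{\theta\Lambda};\Lambda>k].\tag{5}
$$

The second term tends to zero as $k\to\infty$. When $j=J$, we have $\tau=0$ and $c=k$. The same argument then gives (5) with first term $e^{\kappa(\theta-k)+1/k}$, which also tends to zero.

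Choose $c_1$ with $\kappa(\theta-c_1)\le-2$. For $c\in[c_1,k]$ we have $h_k(c)\ge-1$, so $h_k(c)-\kappa(\theta-c)\ge1$. On $[0,c_1]$, the functions $h_k(c)-\kappa(\theta-c)$ are continuous in $c$ and nondecreasing in $k$. By Lemma 1, they are eventually positive at each point. By compactness, they exceed a fixed positive constant for all large $k$.

Hence there are $z<1$ and $k_0$ such that $M\le z$ in every state of every $\mathcal P_k$ with $k\ge k_0$. Lemma 5 gives

$$E\big[e^{\theta T_n-A(T_n)}\big]\le e^{2k^6}z^n\qquad\text{under }\mathcal P_k,\ k\ge k_0.\tag{6}$$

By Lemma 4, $\gamma(\mathcal P_k)\ge\theta$. Each $\mathcal P_k$ has finite capacity, so (b) follows.

(c) In the stalled run of $\mathcal P^*$, different stages contribute independently to $\theta T_n-A(T_n)$. The stages before $k_0$ contribute a bounded factor, because $\theta<\alpha$. After $n$ arrivals, the stage index is $O(n^{1/8})$. Multiplying the bounds (6) gives
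$$E[e^{\theta T_n-A(T_n)}]\le z^n e^{O(n^{7/8})}.$$
This is summable, so $\gamma(\mathcal P^*)\ge\theta$ for every $\theta<\gamma^*$. ∎

**Remark.** Under a resetting policy, each peak age is at most $Y_i+Y_{i+1}$. The peak age $\Phi$ under $\mathcal P^*$ therefore also has exponent at least $\gamma^*$. Conversely, any policy with a stationary ergodic regime satisfies $G_{\mathcal P}(x)\le\lambda E[(\Phi-x)^+]$, since peaks occur at rate at most $\lambda$. No such policy has a peak-age exponent above $\gamma^*$.

### 3.2 Service Times with a Decreasing Failure Rate

Suppose $H$ is finite and concave, as it is for hyperexponential service. The *least attained service* (LAS) discipline divides the server equally among the packets that have received the least service.

We use the following result of Abramson and Pitman [18, Theorem 7]. Let $(T_n)$ be a random walk whose i.i.d. increments have a continuous law. Let $N$ be independent of it, with $\Pr\{N\ge n\}=q^n$ for some $0<q<1$. Then the lengths and increments of the faces of the least concave majorant of $(T_n)_{0\le n\le N}$ form a Poisson process with intensity $k^{-1}q^k\Pr\{T_k\in dx\}$.

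**Theorem 2.** *Let $H$ be finite and concave.*

(a) *Resetting LAS has exponent $\gamma^*$ for every interarrival law.*

(b) *Let the arrivals be Poisson. For $t>x\geq 0$, the minimum of $\Pr\{\Delta(t)>x\}$ over causal policies is a number $G_*(x)$ that does not depend on $t$. For $\theta\ge0$,*

$$
\int_0^\infty e^{-\theta x}G_*(x)\,dx=\frac1{\lambda+\theta}\exp\Big\{\sum_{k\ge1}\frac1k\,E\big[e^{-\theta T_k-kH(T_k/k)}\big]\Big\}.\tag{7}
$$

*In particular, $G_{\mathcal P}\ge G_*$ for every causal policy. The minimizing policy may depend on $t-x$.*

*Proof.* Run LAS on the new packets in the stalled run, and let packets $0,\dots,n-1$ be those arriving strictly before time $t$. Their attained services satisfy $S_0\ge\dots\ge S_{n-1}>0$.

Packets with equal attained service remain equal, and an older packet is served only after the newer ones have caught up with it. Hence
$$\sum_{i\ge j}S_i=t-T_j\qquad\text{whenever } j=0\text{ or }S_{j-1}>S_j.\tag{8}$$
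Every schedule $S'$ satisfies $\sum_{i\ge j}S_i'\le t-T_j$ for all $j$. Let $g_i$ be the right derivative of $H$ at $S_i$, and put $g_{-1}=0$. Concavity and summation by parts give
$$
\sum_i\big[H(S'_i)-H(S_i)\big]\le\sum_j(g_j-g_{j-1})\sum_{i\ge j}(S_i'-S_i)\le0 .
$$
The last step holds because $g_j-g_{j-1}\ge0$, with strict inequality only where (8) applies. Thus LAS maximizes $A(t)$ on every arrival path. Part (a) now follows from (6), Lemma 4 and Theorem 1(a).

For (b), Lemma 2 shows that it is optimal to ignore the packets arriving before $t-x$ and to run LAS on the others. By memorylessness, the resulting probability does not depend on $t$.

At time $T_n$, the partial sums $\sum_{i<j}S_i$ are concave in $j$ and at least $T_j$. By (8), they equal $T_j$ at both ends and at every change of slope. They therefore form the least concave majorant of $(T_j)_{j\le n}$. It follows that $e^{-\theta T_n-A(T_n)}$ is a product over faces, in which a face of length $k$ and increment $v$ contributes $e^{-\theta v-kH(v/k)}$.

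Apply the exponential formula for Poisson processes to the result of [18], cancel the factor $1-q$, and let $q\uparrow1$. This gives
$$
Z:=\sum_{n\ge0}E[e^{-\theta T_n-A(T_n)}]=\exp\Big\{\sum_{k\ge1}\frac1kE\big[e^{-\theta T_k-kH(T_k/k)}\big]\Big\}.
$$
Since $A$ is continuous and adapted, the compensation formula gives
$$Z-1=\lambda\int_0^\infty E[e^{-\theta v-A(v)}]\,dv.$$
The window begins with an independent exponential wait for its first packet. The left side of (7) is therefore $1/(\lambda+\theta)+(Z-1)/(\lambda+\theta)$, as claimed. ∎

### 3.3 Bufferless and Finite-Buffer Queues

Assume $\gamma^*<\alpha$. Let $\eta$ be a minimizer in (1), and put $c^*=\chi(\eta)$. Then $\gamma^*=\psi(\eta)+c^*>0$. Define the *regret* of giving a packet service $s$ by

$$r(s)=\eta+c^*s-H(s)\ge0.$$

In the stalled run, let $I_n=T_n-\sum_{i<n}S_i(T_n)$ be the time not spent on new packets. The total regret is

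$$R_n=\sum_{i<n}r(S_i(T_n))+c^*I_n=n\eta+c^*T_n-A(T_n).$$

Let $\tilde E$ denote expectation when the law of each $\Lambda_i$ is tilted by the density $e^{\psi(\eta)\Lambda_i-\eta}$. The tilted law has an exponential moment, since $\psi(\eta)<\alpha$. For every $\varepsilon$ and $K$,

$$
E\big[e^{(\gamma^*-\varepsilon)T_n-A(T_n)};T_n\le Kn\big]=\tilde E\big[e^{R_n-\varepsilon T_n};T_n\le Kn\big].\tag{9}
$$

**Theorem 3.** *Suppose $\gamma^*<\alpha$, and suppose $\Pr\{\Lambda<s\}>0$ and $\Pr\{\Lambda>s\}>0$ for every $s>0$.*

(a) *If $H(s)\le\nu s$ for all $s>0$, then $\gamma_1=\gamma^*=\nu$.*

(b) *Otherwise, $\gamma_b<\gamma^*$ for every finite $b$.*

*Proof.* (a) Here $\chi\equiv\nu$, so $\gamma^*=\nu<\alpha$. Fix $0<\theta<\nu$. Use the bufferless policy that serves each admitted packet for at most $s$ time units and drops arrivals in the meantime.

Let $N_s=\min\{n:T_n\ge s\}$. The time between admissions is at most $T_{N_s}$, with equality when the attempt fails. By Wald's identity,
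$$E[e^{\theta T_{N_s}}]\le e^{\theta s}E\Big[\sum_{i\le N_s}e^{\theta\Lambda_i}\Big]=O(se^{\theta s})\qquad(s\to\infty).$$
Since $\theta<\nu$, some large $s$ satisfies $e^{-H(s)}E[e^{\theta T_{N_s}}]<1$. Summing over the number of failed attempts gives $E[e^{\theta Y_1}]<\infty$. Lemma 4 yields $\gamma_1\ge\theta$.

(b) We show that capacity $b$ forces the regret to grow linearly.

Suppose first that $\eta>0$. Choose $s_0>0$ with $H(s_0)\le\eta/2$, and split the new packets into consecutive blocks of $b+1$. If a block arrives within $s_0$ time units, one of its packets is discarded with attained service at most $s_0$. That packet contributes at least $\eta/2$ to the regret. Under the tilted law, the blocks have this property independently and with positive probability.

Suppose instead that $\eta=0$. Then $c^*=\sup_sH(s)/s>\nu$. Hence there are $s_1$ and $\delta\in(0,c^*]$ with $r(s)\ge\delta(s-s_1)^+$. Between arrivals $k-1$ and $k$, at most $b$ packets are held, so $\sum_i\min(S_i,s_1)$ grows by at most $\min(\Lambda_k,bs_1)$. Therefore
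$$R_n\ge\delta\Big(T_n-\sum_i\min(S_i(T_n),s_1)\Big)\ge\delta\sum_{k\le n}(\Lambda_k-bs_1)^+ .$$
The summands have positive mean.

In both cases, the law of large numbers gives constants $\delta',K>0$ with the following property. For all large $n$, the event $\{R_n\ge\delta'n,\ T_n\le Kn\}$ has tilted probability at least $1/2$, uniformly in $u$ and in the policy. Take $0<\varepsilon<\min(\gamma^*,\delta'/K)$. Then (9) and Lemma 3 give $\gamma_b\le\gamma^*-\varepsilon$. ∎

**Remark.** Every phase-type interarrival law satisfies the support condition. NBU service laws, including Erlang laws, satisfy the condition in (a), because $H(ns)\ge nH(s)$. Non-exponential hyperexponential, lognormal and Pareto laws violate it.

### 3.4 Queues with a Large Buffer

We keep the notation of Section 3.3 and make three assumptions.

- **(A1)** $\gamma^*<\alpha$, the minimizer $\eta$ is unique, and $c^*>\nu$.
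- **(A2)** The regret $r$ has exactly one zero $y$ on $[0,\infty)$, and $y>0$. The function $H$ is $C^2$ near $y$, with $a=-H''(y)>0$.
- **(A3)** The tilted variance $\sigma^2$ of $\Lambda$ satisfies $0<\beta<1$, where $\beta=a\sigma^2$.

Lemma 6 below verifies these assumptions for a broad class of queues.

**Theorem 4.** *Under (A1)–(A3),*
$$
\lim_{b\to\infty}b^2(\gamma^*-\gamma_b)=\Gamma:=\frac{\pi^2}{2}\cdot\frac{\beta}{1-\beta}\cdot\frac{\sigma^2}{y^3}.
$$
*The limit is the same if $\gamma_b$ is restricted to stack policies.*

*Proof.* Put $m=1/a-\sigma^2>0$, so that $\Gamma=\pi^2\sigma^4/(2my^3)$.

**Step 1: local expansions.** The function $r$ is lower semicontinuous and positive away from $y$. Also $\liminf_{s\to\infty} r(s)/s=c^*-\nu>0$. Hence for each $\delta>0$ there is $p_0\in(0,c^*]$ such that

$$r(s)\ge p_0|s-y|\qquad\text{for }|s-y|\ge\delta.\tag{10}$$

Let $h(c)=\sup_{s\ge0}\{H(s)-cs\}$. By (10), the maximizers tend to $y$ as $c\to c^*$. Assumption (A2) then gives
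$$h(c^*+p)=\eta-yp+p^2/(2a)+o(p^2).$$
On the arrival side,
$$\kappa(\gamma^*-c^*-p)=\eta-\tilde E[\Lambda]\,p+\sigma^2p^2/2+o(p^2).$$
By Lemma 1(b), the function $f(c)=h(c)-\kappa(\gamma^*-c)$ is positive for $c\ne c^*$. Its linear term at $c^*$ must therefore vanish. Thus

$$\tilde E[\Lambda]=y,\qquad f(c^*+p)=mp^2/2+o(p^2).\tag{11}$$

**Step 2: a pathwise regret bound for any capacity-$b$ policy.** Fix $a'\in(0,a)$. Choose $\delta\in(0,y)$ so small that $r(s)\ge a'(s-y)^2/2$ for $|s-y|\le\delta$. Take $p_0$ from (10), and write $\bar s=\min(s,y+\delta)$. Then

$$
r(s)\ge p(\bar s-y)-\frac{p^2}{2a'}+p_0(s-\bar s)\qquad(s\ge0,\ |p|\le p_0).\tag{12}
$$

For $|s-y|\le\delta$ this follows by completing the square. Elsewhere it follows from (10).

Keep a list of exactly $b$ packets that includes every new packet currently held. It starts with packet $0$ and $b-1$ dummy packets, which are never served. At time $T_k$, add packet $k$ and remove the earliest-listed member that the system does not hold. Such a member exists because the capacity is $b$. Define:

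- $d_k$, the capped attained service $\bar S$ of the removed member;
- $X_k$, the sum of the capped attained services on the list after the removal;
- $\ell_k\ge0$, equal to $\Lambda_k$ minus the increase of $\sum_i\bar S_i$ during $[T_{k-1},T_k]$.

With $L=b(y+\delta)$, these quantities satisfy
$$
X_k=X_{k-1}+\Lambda_k-\ell_k-d_k\in[0,L],\qquad
\sum_{k\le n}\ell_k=I_n+\sum_{i<n}(S_i-\bar S_i)(T_n).
$$

Apply (12) with $p=p_k$ to the member removed at $T_k$, and with $p=0$ to the packets not yet removed. At most $b$ of the members removed by $T_n$ lie outside $\{0,\dots,n-1\}$, and each of these has regret $r(0)=\eta$. Thus, for any choices $|p_k|\le p_0$,

$$
R_n\ge\sum_{k\le n}\Big[p_k(d_k-y)+p_0\ell_k-\frac{p_k^2}{2a'}\Big]-b\eta.\tag{13}
$$

Put $m'=1/a'-\sigma^2$, fix $0<\omega<\pi$, and define
$$v(t)=-\frac{\sigma^2}{m'}\log\cos\big(\omega(t-\tfrac12)\big),\qquad 0\le t\le1.$$
Differentiation gives
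$$\sigma^2v''-m'(v')^2=\sigma^4\omega^2/m'\qquad\text{on }[0,1].\tag{14}$$
Extend $v$ to a convex $C^3$ function on $\mathbb R$ whose first three derivatives are bounded. Let $V(x)=v(x/L)$. For large $b$ we have $|V'|\le p_0$.

Put $Z_k=X_{k-1}+\Lambda_k-y$ and choose $p_k=V'(Z_k)$. By convexity,
$$V(Z_k)-V(X_k)\le p_k(d_k-y+\ell_k)\le p_k(d_k-y)+p_0\ell_k.$$
Insert this in (13) and telescope. Since $V$ is bounded on $[0,L]$, there is a constant $C_b$, independent of $n$, $u$ and the policy, such that

$$R_n-\varepsilon T_n\ge\sum_{k\le n}\Xi(X_{k-1},\Lambda_k)-C_b,\tag{15}$$

where, with $\xi=\Lambda-y$,
$$\Xi(x,\Lambda)=V(x+\xi)-V(x)-\frac{V'(x+\xi)^2}{2a'}-\varepsilon\Lambda .$$

**Step 3: lower bound on the loss.** Take $\varepsilon=e_0/L^2$, where $0<e_0<\sigma^4\omega^2/(2m'y)$. Uniformly in $x\in[0,L]$, we have $\Xi=O((1+|\xi|)/L)$ and
$$
\Xi=\frac{v'\xi}{L}+\frac1{L^2}\Big[\frac{v''\xi^2}{2}-\frac{(v')^2}{2a'}-e_0\Lambda\Big]+O\Big(\frac{1+|\xi|^3}{L^3}\Big).
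$$
The derivatives of $v$ here are evaluated at $x/L$. Use $e^t\ge1+t+t^2/2+t^3/6$, together with $\tilde E[\xi]=0$ and (14). This gives
$$
\tilde E\big[e^{\Xi(x,\Lambda)}\big]\ge1+\frac1{L^2}\Big[\frac{\sigma^4\omega^2}{2m'}-e_0y\Big]-O(L^{-3}).
$$

For large $b$, the right side exceeds one. Moreover, $e^\Xi$ is dominated by an integrable function of $\Lambda$, uniformly in $x$. Hence there are $K$ and $z>1$ such that
$$\tilde E[e^{\Xi(x,\Lambda)};\Lambda\le K]\ge z\qquad\text{for all }x\in[0,L].$$

By causality, $\Lambda_k$ is independent of the history that determines $X_0,\dots,X_{k-1}$. Successive conditioning in (15) therefore shows that (9) is at least $e^{-C_b}z^n$. By Lemma 3,
$$\gamma^*-\gamma_b\ge \frac{e_0}{b^2(y+\delta)^2}$$
for all large $b$. Let $e_0$ approach its upper bound, and then let $\delta\downarrow0$, $a'\uparrow a$ and $\omega\uparrow\pi$. We obtain $\liminf_b b^2(\gamma^*-\gamma_b)\ge\Gamma$.

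**Step 4: a matching stack policy.** Put $\bar c=\gamma^*+1$. For a compact interval $\mathcal I\subset(0,\infty)$ with $y$ in its interior, let
$$f_{\mathcal I}(c)=\max_{s\in\mathcal I}\{H(s)-cs\}-\kappa(\gamma^*-c).$$
This function is continuous, and it equals $f$ near $c^*$. By Lemma 1(b) and compactness, we can enlarge $\mathcal I=[s_-,s_+]$ so that $f_{\mathcal I}>0$ on $[0,\bar c]\setminus\{c^*\}$. We take $\underline H=H$, which is finite because $r\ge0$.

Fix a new $\delta\in(0,1)$. For small $\varepsilon>0$, put $\theta=\gamma^*-\varepsilon$ and
$$
g(c)=\frac{1-\delta}{\sigma^2}\Big(2y\varepsilon+m\min\{(c-c^*)^2,\varepsilon^{1/4}\}\Big).
$$
Let $U=0$ on $(-\infty,0]$. Let it solve $U''=g(U')$ from $U'(0)=0$ until $U'$ reaches $\bar c$, and continue linearly from there. The slope reaches $\bar c$ at
$$
L=\int_0^{\bar c}\frac{dc}{g(c)}=\frac{\pi\sigma^2}{(1-\delta)\sqrt{2my\varepsilon}}+O(\varepsilon^{-1/4}).
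$$

Fix any neighborhood of $c^*$. The part of $[0,L]$ where $U'$ lies outside it is contained in two intervals of total length $O(\varepsilon^{-1/4})=o(L)$. All timeouts in (4) are at least $s_-$, and they are close to $y$ when $U'(w_j)$ is close to $c^*$. Hence $J\sim L/y$, that is,

$$\varepsilon(J+1)^2\longrightarrow\Gamma/(1-\delta)^2\qquad(\varepsilon\downarrow0).\tag{16}$$

**Step 5: this policy has exponent at least $\theta$.** The function $g$ has Lipschitz constant $\zeta=O(\varepsilon^{1/8})$, and $0\le U''\le g(U')$ almost everywhere. Therefore $w\mapsto\log g(U'(w))$ is $\zeta$-Lipschitz.

Consider a state $(j,W)$, and put $c=U'(W)$ and $\xi=\tau-\Lambda$. The Lipschitz property gives
$$
0\le Q:=U(W+\xi)-U(W)-c\xi\le\tfrac12g(c)\,\xi^2e^{\zeta|\xi|}
$$
and
$$
0\le c-U'(w_j)\le g(c)\,s_+e^{\zeta s_+}.
$$
From $e^Q\le1+Qe^Q$ we get

$$
\log M(j,W)\le c\tau-H(\tau)+\kappa(\theta-c)+\tfrac12g(c)B,\qquad
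B=\frac{E[\xi^2e^{\zeta|\xi|+(\theta-c)\Lambda+Q}]}{E[e^{(\theta-c)\Lambda}]}.\tag{17}
$$

Since $U$ is nondecreasing with slope at most $\bar c$, we have $(\theta-c)\Lambda+Q\le\gamma^*\Lambda+\bar cs_+$. As $\gamma^*<\alpha$, the ratio $B$ is bounded uniformly over all states and all small $\varepsilon$. If $\varepsilon\to0$ and $c\to c^*$, then $\tau\to y$ and $Q\to0$. Dominated convergence then gives $B\to\sigma^2$.

If $j=J$, then $\tau=0$ and $c=\bar c$. The bound (17) is at most $\kappa(-1)+O(\varepsilon^{1/4})$, which is negative for small $\varepsilon$.

If $j<J$, let $\hat s$ maximize $H(s)-cs$ on $\mathcal I$. Rule (4) gives
$$H(\tau)-c\tau\ge H(\hat s)-c\hat s-(c-U'(w_j))\,|\tau-\hat s|.$$
Substituting in (17),

$$
\log M(j,W)\le-f_{\mathcal I}(c)-\big[\kappa(\gamma^*-c)-\kappa(\theta-c)\big]
+g(c)\Big(\frac B2+s_+e^{\zeta s_+}|\tau-\hat s|\Big).\tag{18}
$$

Let $\varepsilon\to0$ and $c\to c^*$. By (11), the first two terms of (18) sum to
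$$-(1+o(1))\big(m(c-c^*)^2/2+y\varepsilon\big).$$
Since $B\to\sigma^2$ and $\tau-\hat s\to0$, the last term is at most
$$(1-\delta+o(1))\big(m(c-c^*)^2/2+y\varepsilon\big).$$
So there is a fixed neighborhood of $c^*$ on which $\log M\le-\delta y\varepsilon/2$ for all small $\varepsilon$. Outside this neighborhood, $f_{\mathcal I}$ is bounded below by a positive constant, the bracket in (18) is nonnegative, and the last term is $O(\varepsilon^{1/4})$.

Thus $\sup M<1$ for small $\varepsilon$. By Lemmas 5 and 4, the stack policy has exponent at least $\gamma^*-\varepsilon$. For large $b$, choose $\varepsilon=\Gamma/((1-\delta)^3b^2)$. By (16), the capacity $J+1$ is then at most $b$. Letting $\delta\downarrow0$ gives $\limsup_b b^2(\gamma^*-\gamma_b)\le\Gamma$. ∎

**Lemma 6.** *Let the arrivals be Poisson, and let $H$ be $C^2$ on $(0,\infty)$ with $H''<0$. Then $\gamma^*<\lambda$ for all large $\lambda$, and (A1)–(A3) hold for almost every $\lambda$ at which $\gamma^*<\lambda$.*

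The hypothesis covers all non-exponential hyperexponential laws, Lomax laws, and Weibull laws with shape below one.

*Proof.* The function $\eta(s)=H(s)-sH'(s)$ increases strictly from $0$ to some $\eta_\infty\le\infty$. At $\eta=\eta(s)$, we have $\chi(\eta)=H'(s)>\nu$ and $\chi'(\eta)=-1/s$, and the corresponding regret vanishes only at $s$. For $\eta\ge\eta_\infty$, we have $\chi(\eta)=\nu$. In particular $\chi(1)<\infty$, so $\gamma^*\le\lambda(1-1/e)+\chi(1)<\lambda$ for large $\lambda$.

Suppose $\gamma^*<\lambda$. The derivative of $\psi+\chi$ at $\eta(s)$ is
$$e^{-\eta(s)}\big(\lambda-F(s)\big),\qquad F(s)=e^{\eta(s)}/s.$$
It is negative near $\eta=0$. If $\eta_\infty<\infty$, then $\psi+\chi$ is increasing near and beyond $\eta_\infty$. So every minimizer has the form $\eta(y)$, with $F(y)=\lambda$ and $F'(y)\le0$.

The tilted law is exponential with mean $y$, so $\beta=ay^2>0$ and $(\log F)'(y)=(\beta-1)/y$. By Sard's theorem, $\beta<1$ for almost every $\lambda$.

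Finally, $\inf_\eta(\psi+\chi)$ is concave in $\lambda$, and each minimizer supplies the supergradient $1-e^{-\eta}$. The minimizer is therefore unique for all but countably many $\lambda$. ∎

## 4 Numerical Examples

### 4.1 Validation with Existing Results

For exponential service with rate $\mu$, we have $\chi\equiv\mu$ and $\gamma^*=\min(\alpha,\mu)$. This is the exponent of the always-preempt queue [4], which is known to be optimal in this case [6]. With Poisson arrivals, (7) at $\theta=0$ equals
$$\frac1\lambda\exp\Big\{\sum_{k\ge1}\frac1k\Big(\frac{\lambda}{\lambda+\mu}\Big)^k\Big\}=\frac1\lambda+\frac1\mu,$$
which is the mean age of that queue.

### 4.2 Analytical Results

**Poisson arrivals with $\rho\le1$.** The always-preempt queue $M/GI/1/1^*$ has $A(T_n)=\sum_{i\le n}H(\Lambda_i)$. For $\theta<\lambda$,
$$E[e^{\theta\Lambda-H(\Lambda)}]=\lambda\int_0^\infty e^{(\theta-\lambda)s}\Pr\{\Theta>s\}\,ds<\rho\le 1.\tag{19}$$
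By Lemma 4, this queue has exponent $\gamma^*=\lambda$, whatever the service law. With Poisson arrivals, a buffer can therefore improve the exponent only when $\rho>1$.

**An overloaded Weibull queue.** Let $\Pr\{\Theta>s\}=e^{-\sqrt s}$, which has mean $2$ and squared coefficient of variation $5$. Take Poisson arrivals with $\lambda=\sqrt e$.

Here $\chi(\eta)=1/(4\eta)$, and the unique minimizer in (1) is $\eta=1/2$. This gives $y=\sigma=1$ and $\beta=1/4$. Hence
$$\gamma^*=\sqrt e-\tfrac12\approx1.149,\qquad \gamma^*-\gamma_b\sim\frac{\pi^2}{6b^2}.$$
For comparison, the exponent of $M/GI/1/1^*$ is the root of $E[e^{\theta\Lambda-H(\Lambda)}]=1$, which is about $1.02$.

**Bursty arrivals.** The loss has no uniform bound, even for phase-type inputs of order two.

**Theorem 5.** *For every $b\ge1$ and $\varepsilon\in(0,1)$, there are two-phase hyperexponential interarrival and service laws with the following properties.*

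(a) *Every capacity-$b$ policy has $G_{\mathcal P}(x)\ge e^{-\varepsilon(1+x)}$ for all $x\geq 0$. Its long-run mean age is at least $e^{-\varepsilon}/\varepsilon$.*

(b) *Some policy of larger finite capacity has $G_{\mathcal P}(x)\le4\cdot2^{-x/2}$ for all $x\geq 0$. Its mean age is below $7$.*

*Proof.* Put $\delta=\varepsilon/(2b+2)$ and $N=\lceil4/\delta\rceil$, and let
$$\Pr\{\Theta>s\}=e^{-\delta s}(1-\delta+\delta e^{-Ns}).$$
With probability $q$, an interarrival time is *long*, meaning exponential with mean $1$. Otherwise it is *short*, meaning exponential with mean $q^2$. We take $q\le\delta/N$ sufficiently small.

(a) The function $H(s)-\delta s$ is nondecreasing, bounded by $2\delta$, and has slope at most $N$. At most $b$ packets are served during any one interarrival gap. Over a window of length $x$, the value of $A$ is therefore at most
$$\delta x+2b\delta\cdot\#\{\text{long gaps meeting the window}\}+N\cdot(\text{time in short gaps}).$$
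Long gaps begin at long-run rate at most $1$, and short gaps occupy a fraction at most $q$ of the time. Averaged over window positions, the expectation of this bound is asymptotically at most
$$\delta x+2b\delta(1+x)+Nqx\le\varepsilon(1+x).$$
Lemma 2 and Jensen's inequality give the tail bound, even for the lower limit of the time average. Integrating over $x$ and using Fatou's lemma gives the bound on the mean.

(b) Divide time into slots of length $2$. In the first half of a slot, collect up to $N$ arrivals. In the second half, serve each collected packet for at most $1/N$.

For small $q$, the first half contains at least $N$ arrivals with probability above $0.6$, whatever the past. Each collected packet is delivered independently with probability at least $\delta/2$. Given the past, each slot therefore delivers one of its own packets with probability at least $0.6(1-e^{-2})>1/2$.

A window of length $x$ contains at least $x/2-2$ full slots. Hence $\Pr\{\Delta(t)>x\}\le4\cdot2^{-x/2}$ for all $t$, and $E[\Delta(t)]\le4+2/\log2<7$. ∎

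## 5 Conclusions

For renewal arrivals and hidden i.i.d. service requirements, formula (1) is the best tail exponent of the AoI over all causal policies. It is attained by last-come-first-served service with timeouts that depend on the queue length, run in stages of growing capacity.

Under the hypotheses of Theorem 3, either a waiting room adds nothing to the optimal exponent, or no finite waiting room reaches it. The second case arises because a stored packet, although stale, is an independent chance of a short service time. Under (A1)–(A3), the cost of limiting this reserve to $b$ packets is $(\Gamma+o(1))/b^2$. These conclusions about buffers rely on each packet having a single requirement. They are not claimed for channels on which the same packet can be resent with a fresh service time.

Three questions remain open: the capacity needed when $\gamma^*=\alpha$, the optimal subexponential factor in the long-run violation probability, and the extension to several sources.
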